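\documentclass[final,authoryear,3p,times]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\def\e{\epsilon}
\def\X{{\cal X}}
\def\PP{{\bf P}}
\def\EE{{\bf E}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\begin{frontmatter}

\title{On the distribution of smoothing probabilities for hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the distribution of the double-sided smoothing probabilities of a hidden Markov model with finitely many states and symbols. Let $h$ be the entropy rate of the observations and $\chi$ the exact rate of exponential forgetting. We show that for almost every model, with any number of states, the smoothing probabilities have densities if and only if $2h>\chi$. Otherwise their laws are singular, of dimension $2h/\chi$. The filtering probabilities have dimension $\min\{1,h/\chi\}$, so for $h<\chi<2h$ smoothing turns a singular law into an absolutely continuous one. As an application, we show that the same threshold governs the regularity of the asymptotic risk of optimal segmentation.
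\end{abstract}

\end{frontmatter}

\section{Introduction}
\noindent Let $(Y,X)=\{(Y_k,X_k)\}_{k\in\mathbb Z}$ be a stationary {\it hidden Markov model} (HMM). The regime $Y$ is a Markov chain on $S=\{1,\ldots,K\}$, $K\ge2$, with transition matrix $P$ and stationary distribution $\pi$. Given $Y$, the observations are independent, and $X_k=x$ with probability $f_{Y_k}(x)$. Throughout, the alphabet $\X$ is finite with at least two letters, all $P(i,j)$ and $f_i(x)$ are positive, and $P$ is invertible. We write $X_m^n=(X_m,\ldots,X_n)$ and $X^n=X_1^n$. Logarithms are in base 2.

\citet{Lember} proved that the smoothing probabilities $\PP(Y_t=s|X^n)$ are exponentially close to the double-sided ones, $\PP(Y_t=s|X_{-\infty}^\infty)$; see also \citet{LS}. Long-run averages of smoothing probabilities, such as the risk of the best segmentation, are therefore determined by the law of the double-sided probabilities. This law is our subject. For a non-constant function $g:S\to\R$, put
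$$F_g:=\EE[g(Y_0)|X_{-\infty}^\infty].$$
Indicators $g$ give the smoothing probabilities themselves, and differences of losses give the statistics on which an optimal classifier bases its decisions. We ask when $F_g$ has a density. For the filter, this question goes back to \citet{Blackwell}.

The answer involves two constants. One is the entropy rate $h_X$ of $X$. The other is the {\it forgetting rate}
\begin{equation}\label{chi}
\chi:=-\lim_n\frac1n\log\max_{i,j}\big\|\PP(Y_n\in\cdot|Y_0=i,X^n)-\PP(Y_n\in\cdot|Y_0=j,X^n)\big\|,
\end{equation}
which is the gap between the first two Lyapunov exponents of the model \citep[cf.][]{AZ}. Our main result, Theorem \ref{main}, together with Proposition \ref{generic}, shows that for Lebesgue-almost every model and every non-constant $g$,
\begin{equation}\label{iff}
F_g\text{ has a density}\quad\Longleftrightarrow\quad 2h_X>\chi .
\end{equation}
When the density exists, it is in $L^p$ for some $p>1$. In all other cases, including $2h_X=\chi$, the law is singular and continuous, of dimension $2h_X/\chi$. The reason for the threshold is that there are about $2^{2nh_X}$ typical windows $X_{-n}^n$, and each fixes $F_g$ up to about $2^{-n\chi}$. The difficulty is to show that these intervals spread out evenly when they are numerous enough. The theorem holds under an explicit assumption {\bf B}, which can be checked for individual models with rational parameters. If different words induce the same backward recursion, $h_X$ is replaced by an entropy $h\le h_X$, and the case $2h=\chi$ is left open.

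Earlier work on such laws in HMMs mostly concerns the filter of the binary symmetric model. \citet{BPS} found a region of singularity, and \citet{BK} and \citet{BSSS} found a region of almost sure absolute continuity. For two states, the smoothing log-odds is a sum of a past and a future term, as is the local field of a random field Ising chain \citep{NB}. The dimension of such sums was studied by \citet{HSh}. The closest result to ours is due to \citet{ARW}, who prove absolute continuity of convolutions of self-conformal measures on the line, under a nonlinearity condition, when the dimensions add up to more than one. For $K=2$, our existence of a density is a close relative of their theorem. For $K\ge3$ the situation is different. The recursions are non-conformal maps of a simplex, and $F_g$ is no longer given by a convolution on the line: the direction in which it sees the past depends on the future, and conversely.

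We proceed as follows. Cutting $X$ at returns of $Y$ to a state produces independent matrices. We decouple the past from the future on small pieces, use the spectral gap of \citet{Li} to randomize their relative size, and apply the projection argument of \citet{Kaufman}. The use of a spectral gap on one frequency band at a time appears in \citet{LV}. We also need a one-sided dimension bound. Formulas of the type $\min\{1,h/\chi\}$ are known for many self-similar, self-affine and stationary measures \citep{Hochman,HSo,BHR,LPX,BKK,LPZ}. Our version has to allow hidden Markov weights, be uniform in the direction, and have polynomially small exceptions, so we prove it in full. The device of letting many independent two-point perturbations act on one scale is borrowed from work on self-similar measures \citep{Hochman,KK,OpenAI}.

Section \ref{risks} returns to segmentation. The asymptotic risk $R$ of \citet{Lember} changes its nature at the threshold (\ref{iff}). As a function of the price of a label, it has an absolutely continuous derivative when $2h_X>\chi$, and its derivative is a devil's staircase when $2h_X\le\chi$. The threshold also decides whether small errors in the model and the loss typically have a quadratic cost or a smaller one.

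\section{Distribution of the smoothing probabilities}
\subsection{Preliminaries}
\noindent The letters $c,C$ denote positive constants that may change from line to line. They depend only on the model, on $g$, and on exponents that have been fixed. We write $u\asymp v$ for $cv\le u\le Cv$.

Let $D_x={\rm diag}(f_1(x),\ldots,f_K(x))$ and $M_x=PD_x$. For a word $w=x_1\ldots x_n$, put $M_w=M_{x_1}\cdots M_{x_n}$ and $p(w)=\PP(X^n=w)$. Write $\PP_s=\PP(\cdot|Y_0=s)$. By positivity, all entries of $M_w$ are comparable, so
\begin{equation}\label{pos}
\PP_s(X^n=w,Y_n=j)=M_w(s,j)\asymp p(w)\asymp\|M_w\|,\qquad p(ww')\asymp p(w)p(w').
\end{equation}
Let $\Delta$ be the simplex of probability column vectors, $[b]=b/\sum_ib_i$, and $b_0=[{\bf 1}]$. The normalized backward recursion is $T_w(b)=[M_wb]$. The set $T_w\Delta$ is the convex hull of the normalized columns of $M_w$, and we denote its diameter by $\diam(w)$. With $\sigma_1\ge\sigma_2\ge\cdots$ for singular values,
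\begin{equation}\label{diam}
\diam(w)\asymp\frac{\|\wedge^2M_w\|}{\|M_w\|^2}=\frac{\sigma_2(M_w)}{\sigma_1(M_w)},\qquad \diam(w)\le C\rho^{|w|},
\end{equation}
where $\rho<1$ comes from Birkhoff's contraction theorem. The first relation also holds for the normalized rows, which appear in (\ref{chi}). Hence the limit (\ref{chi}) exists a.s.\ by Kingman's theorem, and $0<\chi<\infty$.

For $w\in\X^n$, let $q(w)=\PP(T_{X^n}=T_w)\ge p(w)$. By (\ref{pos}), $q(ww')\ge cq(w)q(w')$. So there is a constant $h\le h_X$ such that, a.s.\ and in $L^1$,
\begin{equation}\label{rates}
-\frac1n\log q(X^n)\to h,\qquad -\frac1n\log\diam(X^n)\to\chi .
\end{equation}
We call the model {\it free} if distinct words of equal length give distinct maps $T_w$. In that case $h=h_X$.

Let $\beta=\lim_nT_{X^n}(b_0)$. A tilde refers to the time-reversed HMM, so $\tilde\beta$ is built in the same way from $X_{-1},X_{-2},\ldots$ If $\bar w$ is the reversal of $w$, then $\tilde M_{\bar w}=QM_w^TQ^{-1}$ with $Q={\rm diag}(\pi)^{-1}P^T$. Thus the reversed model has the same $h$ and $\chi$. By Bayes' formula,
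\begin{equation}\label{bayes}
F_g=F^{X_0}(\tilde\beta,\beta),\qquad F^x(\tilde b,b):=\frac{\sum_ig(i)\pi_if_i(x)\tilde b_ib_i}{\sum_i\pi_if_i(x)\tilde b_ib_i},
\end{equation}
and $\EE[g(Y_0)|X_{-\infty}^0]=F^{X_0}(\tilde\beta,b_0)$. Given $Y_0$, the variables $\tilde\beta$, $X_0$ and $\beta$ are independent. Fix a compact convex set $\Delta_0$ in the interior of $\Delta$ that contains $b_0$ and all the sets $T_x\Delta$ and $\tilde T_x\Delta$.

A {\it ratio} is a function $\phi(b)=ub/vb$ on $\Delta$, where $u,v$ are linearly independent row vectors and $\min_iv_i\ge c_0\max_iv_i>0$. We take $c_0$ so small that $\phi_w:=\phi\circ T_w$ is again a ratio, and that $F^x(b,\cdot)$ and $F^x(\cdot,b)$ are ratios for $b\in\Delta_0$. The {\it size} of $\phi$ is
$$r(\phi)=\|u\wedge v\|/\|v\|^2 .$$
Let $\Phi$ be the compact set of ratios with $u,v$ orthonormal. Subtracting from $u$ its projection on $v$ gives $\phi={\rm const}+r(\phi)\phi^\circ$ with $\phi^\circ\in\Phi$. We write $\phi_w^\circ$ for $(\phi_w)^\circ$. By compactness and by invertibility of $M_x$,
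\begin{equation}\label{size}
\max\phi-\min\phi\asymp\Lip\phi\asymp r(\phi),\qquad r(\phi_x)\asymp r(\phi),\qquad r(\phi_w)\le Cr(\phi)\diam(w).
\end{equation}
The difference of two ratios is a quadratic form divided by $(vb)(v'b)$. Norms on quadratic forms are equivalent. So, if ${\cal B}\subset\Delta$ is a fixed finite set on which no non-zero quadratic form vanishes, then
\begin{equation}\label{quad}
\Lip(\phi-\phi')\le C\|\phi-\phi'\|_\infty\le C\max_{b\in\cal B}|\phi(b)-\phi'(b)|.
\end{equation}

\subsection{Non-degeneracy assumption}
\noindent{\bf Assumption B:}
\begin{itemize}
\item[(B1)] The matrices $M_x$ generate a Zariski dense subgroup of $PGL_K(\R)$.
\item[(B2)] There is $C$ such that for all $n$ and $w,w'\in\X^n$, the angle between $M_w$ and $M_{w'}$ in $\R^{K\times K}$ is either zero or at least $2^{-Cn}$.
\end{itemize}
Both conditions pass to the reversed model.

\begin{proposition}\label{generic}
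{\rm (i)} Condition (B1) holds if for some letters $x,y$ the numbers $f_i(y)f_K(x)/(f_i(x)f_K(y))$, $i<K$, are multiplicatively independent. For $K=2$ this just means $f_1\ne f_2$.
{\rm (ii)} Condition (B2) holds if all $P(i,j)$ and $f_i(x)$ are algebraic.
{\rm (iii)} For given $S$ and $\X$, Lebesgue-almost every model is free and satisfies {\bf B}.
\end{proposition}
\begin{proof}
(i) Let $G$ be the Zariski closure of the group generated by the $M_x$ and the scalar matrices. No non-trivial character of the diagonal group is trivial both on the scalars and on $M_x^{-1}M_y=D_x^{-1}D_y$. Hence $G$ contains the diagonal group, and therefore also $P$. Its Lie algebra is thus spanned by matrix units $E_{ij}$, and contains every $PE_{kk}P^{-1}$. The $(i,j)$ entry of the latter is $P(i,k)P^{-1}(k,j)$, which is non-zero for some $k$. So all $E_{ij}$ occur.

(ii) The coordinates of $M_w\wedge M_{w'}$ are integer polynomials in the parameters, of degree $O(n)$ and height at most $C^n$. By Liouville's inequality, each is zero or at least $C^{-n}$ in absolute value.

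(iii) The condition in (i) holds almost everywhere. For (B2) we use a standard argument \citep[cf.][]{Hochman,ST}. Fix emissions for which the vectors $D_x{\bf 1}$ are pairwise non-proportional. Let $P_0$ have all entries $1/K$, and put $P_z=(1-z)P_0+zP$. By polar coordinates around $P_0$, it suffices to treat almost every $z\in[0,1]$.

For $w=x_1\ldots x_n$, let $e_w(z)=[D_{x_1}P_z\cdots D_{x_n}P_z{\bf 1}]$. For some $m$, all $m$-fold compositions of the maps $b\mapsto[D_xP_zb]$ are $\frac14$-Lipschitz on $\Delta$, for every $z\in[0,1]$. By continuity, they map a small complex neighbourhood of $\Delta$ into itself when $z$ is complex and near $[0,1]$. So the $e_w$ are holomorphic and uniformly bounded on a fixed neighbourhood of $[0,1]$, as in \citet{HM}. If $w,w'\in\X^n$ have different first letters, then $|e_w(0)-e_{w'}(0)|\ge c$. Cartan's estimate for bounded holomorphic functions then gives
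$${\rm Leb}\{z\in[0,1]:|e_w(z)-e_{w'}(z)|<\e\}\le C\e^c .$$
There are at most $|\X|^{2n}$ pairs. By the Borel--Cantelli lemma, for almost every $z$ all these differences exceed $2^{-C(z)n}$, for all $n$. Multiplication by the invertible matrix $P_z$ and by the matrix of a common prefix changes angles by at most an exponential factor. This proves freeness and (B2).
\end{proof}

From now on we assume {\bf B}. We note two consequences. First, the quadratic forms vanishing on the support of $\beta$ form a proper subspace that is invariant under all $M_x$. By (B1) it is zero. We may therefore choose the set ${\cal B}$ in (\ref{quad}) inside this support. Second, the seminorm $M\mapsto\max_{b\in\Delta}\|b\wedge Mb\|$ vanishes exactly on scalar matrices. Applying it to $M_w^{-1}M_{w'}$ and using (B2), we get
\begin{equation}\label{sep}
\max_{b\in\Delta}\|M_wb\wedge M_{w'}b\|\ge2^{-Cn}\qquad\text{for }w,w'\in\X^n\text{ with }T_w\ne T_{w'}.
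\end{equation}

Under $\PP_s$, cut $X_1,X_2,\ldots$ after each even time at which $Y=s$. The resulting words, called {\it excursions}, are i.i.d. Their length has mean $2/\pi_s$ and an exponential tail. Let $U_n$ be the concatenation of the first $n$ excursions, and put $\chi_s=2\chi/\pi_s$.

The matrix of an excursion has positive determinant, and every $M_xM_y$ is a possible value. These products generate a subgroup of index at most two in the group of (B1). After normalizing determinants, we thus have a Zariski dense random walk on $SL_K(\R)$ with an exponential moment. Let the transposed walk act on flags that begin with $\R v\subset{\rm span}(u,v)$. Then $-\log r(\phi_{U_n})$ is, up to the base of the logarithm, the first simple root evaluated at the Iwasawa cocycle. The following known facts therefore apply, uniformly in $\phi\in\Phi$.
\begin{itemize}
\item[(R1)] For every $\e>0$, outside an event of probability $C2^{-cn}$, both $\log r(\phi_{U_n})$ and $\log\diam(U_n)$ are within $\e n$ of $-n\chi_s$.
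\item[(R2)] The vector $(\log\sigma_i(M_{U_n}))_{i\le K}$, centred by its linear drift and divided by $\sqrt n$, tends in law to a centred Gaussian vector whose support contains $\{y:\sum_iy_i=0\}$.
\item[(R3)] Let $u_n,v_n$ be the orthonormal pair of $\phi^\circ_{U_n}$. For every unit vector $z\in\wedge^2\R^K$ and $n\ge\ell$, we have $\PP_s(|\langle u_n\wedge v_n,z\rangle|\le2^{-\ell})\le C2^{-c\ell}$. Also, the law of $\beta$ gives no mass to any linear hyperplane.
\item[(R4)] There are $\xi_0\ge1$ and $\rho_1<1$ such that for $|\xi|\ge\xi_0$ and every Lipschitz $f:\Phi\to\mathbb C$ with $f(-\psi)=f(\psi)$,
$$\Big|\EE_s\big[e^{i\xi\log r(\phi_{U_n})}f(\phi^\circ_{U_n})\big]\Big|\le C|\xi|^2\rho_1^n\big(\|f\|_\infty+\Lip f\big).$$
\end{itemize}
For (R1)--(R3), see \citet[Chapters 13 and 14]{BQ}. Fact (R4) comes from \citet[Theorem 4.19]{Li}. That theorem bounds the $n$-th power of the transfer operator, twisted by a large linear form $\vartheta$ of the Iwasawa cocycle, by $C|\vartheta|^{2\gamma}\rho_1^n$ on $\gamma$-H\"older functions of the flag, for small $\gamma>0$. To apply it, extend $f$ to a Lipschitz function on all flags.

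By (\ref{size}), $r(\phi_{ww'})\le Cr(\phi_w)$. So (R1) and the law of large numbers for $|U_n|$ give, for every $\e>0$,
\begin{equation}\label{letters}
\sup_{\phi\in\Phi,\,s\in S}\PP_s\big(r(\phi_{X^n})<2^{-(\chi+\e)n}\big)\to0 .
\end{equation}

\subsection{One-sided estimates}
\noindent For a bounded random vector $Z$, let $H(Z;t)$ be the entropy of the dyadic cube of side $2^{-t}$ that contains $Z$. For $t'\ge t$, put $H(Z;t'|t)=H(Z;t')-H(Z;t)$. This is a concave function of the law of $Z$, and it is at most $t'-t$ per coordinate. The number $H(Z;t)$ changes by $O(1)$ when $Z$ is translated, multiplied by a constant $\asymp1$, or perturbed by $O(2^{-t})$.

For $\phi\in\Phi$, let $H_m(\phi,s)$ be $H(\phi(\beta);m)$ under $\PP_s$, and put $a(m)=\inf_{\phi,s}H_m(\phi,s)$. Let $\tau_t$ be the first even $k\ge0$ with $r(\phi_{X^k})\le2^{-t}$, and set
$$\zeta_t=(\phi^\circ_{X^{\tau_t}},Y_{\tau_t}).$$
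By (\ref{diam}) and (\ref{size}), $\tau_t\le Ct$ and $r(\phi_{X^{\tau_t}})\asymp2^{-t}$. Conditioning on the HMM up to time $\tau_t$ and using concavity, we get
\begin{equation}\label{super}
H(\phi(\beta);t+m|t)\ge\EE_sH_m(\zeta_t)-C\ge a(m)-C .
\end{equation}
Thus $a(t+m)\ge a(t)+a(m)-C$, and $d_*:=\lim_ma(m)/m$ exists.

\begin{proposition}\label{entropy}
$d_*\ge\min\{1,h/\chi\}$.
\end{proposition}
\begin{proof}
Suppose that $d_*<\min\{1,h/\chi\}$, and fix $\e\in(0,\chi)$ with $d_*\chi+3\e|{\cal B}|<h$. For each $N$, choose $(\phi,s)$ with $H_N(\phi,s)\le a(N)+1$. By telescoping, for fixed $m$ and $N\to\infty$,
\begin{equation}\label{average}
\frac1N\sum_{t=0}^{N-1}H(\phi(\beta);t+m|t)\le md_*+o(1).
\end{equation}
Let $\zeta$ denote $\zeta_t$ with $t$ uniform on $\{0,\ldots,N-1\}$. We first find pairs of words whose exchange moves $\phi(\beta)$ by a very small, controlled amount. Then we use many such exchanges to contradict (\ref{average}).

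\smallskip\noindent{\it Step 1: switches.} We claim that there are constants $c_1,C_1,k_0$ such that for all large $n$, and all $N$ large in terms of $n$, there is an integer $\ell\in[(\chi+2\e)n,C_1n]$ with the following property. To each value $(\psi,j)$ of $\zeta$ one can attach a random triple $(W,W',j')$ so that:
\begin{itemize}
\item both $(W,j')$ and $(W',j')$ have the law of $(X^{n+k_0},Y_{n+k_0})$ under $\PP_j$;
\item either $W=W'$, or the triple is a {\it switch}, meaning that $c_12^{-\ell}\le|\psi_W-\psi_{W'}|\le2^{1-\ell}$ everywhere on $\Delta$;
\item the probability of a switch, averaged over $\zeta$, is at least $c_1$.
\end{itemize}

Given $\zeta=(\psi,j)$, let $w$ have the law of $X^n$ under $\PP_j$, and let $V=(\psi_w(b))_{b\in\cal B}$. Entropies of $V$ are computed for fixed $\zeta$. Put $m_0=\lfloor(\chi-\e)n\rfloor$ and $m_1=\lceil(\chi+2\e)n\rceil$. By (\ref{rates}), with probability $1-o(1)$ all values of $\psi_w$ lie within $C2^{-m_0}$ of each other. Hence $H(V;m_0)\le H_{m_0}(\zeta)+o(n)$. By (\ref{super}) and (\ref{average}),
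\begin{equation}\label{coarse}
\EE H(V;m_1)\le(d_*\chi+3\e|{\cal B}|)n+o(n).
\end{equation}

Call $\psi$ {\it bad} if $\|\psi_w-\psi_{w'}\|_\infty<2^{-C_2n}$ for some $w,w'\in\X^n$ with $T_w\ne T_{w'}$. We have
$$\psi_w(b)-\psi_{w'}(b)=\frac{\langle u\wedge v,\,M_wb\wedge M_{w'}b\rangle}{(vM_wb)(vM_{w'}b)},$$
and the denominator is bounded above. If the integer $C_2$ is large, then (\ref{sep}), (R3) and a union bound show that $\phi^\circ_{U_i}$ is bad with probability at most $2^{-n}$ for all $i\ge C_2n$. Each $k$ equals $\tau_t$ for at most $C$ values of $t$. Using (\ref{pos}) to insert the event $Y_k=s$, we obtain
$$\PP(\psi\text{ is bad})\le\frac CN\sum_{k\le CN,\ k\text{ even}}\PP_s(\phi^\circ_{X^k}\text{ is bad},\,Y_k=s)\le\frac CN\sum_{i\le CN}\PP_s(\phi^\circ_{U_i}\text{ is bad})\le C2^{-n}+\frac{Cn}N .$$
Put $C_1=C_2+1$. If $\psi$ is not bad, then by (\ref{quad}) the cube of $V$ at level $C_1n$ determines $T_w$. So (\ref{pos}) and (\ref{rates}) give $\EE H(V;C_1n)\ge hn-o(n)$. With (\ref{coarse}), this yields $\EE H(V;C_1n|m_1)\ge cn$.

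The same holds after translating $V$ by any vector $\omega$. Take $\omega$ independent and uniform on $[0,1]^{\cal B}$, and compute entropies for fixed $\zeta$ and $\omega$. Then some $\ell\in[m_1,C_1n)$ has $\EE H(V+\omega;\ell+1|\ell)\ge c$. Let $w'$ be a conditionally independent copy of $w$ given $\zeta$, $\omega$ and the level-$\ell$ cube of $V+\omega$, and let $V'$ be its vector. A cube has $2^{|\cal B|}$ children, so $V+\omega$ and $V'+\omega$ fall in different children with probability at least some $c'>0$. The probability that $V+\omega$ is within $\theta2^{-\ell}$ of the boundary of its child is at most $4|{\cal B}|\theta$. For a small constant $\theta$, therefore,
\begin{equation}\label{pair}
\theta2^{-\ell}\le|V-V'|_\infty\le2^{-\ell}
\end{equation}
with probability at least $c'/2$.

For a pair satisfying (\ref{pair}), let $b$ be the first point of $\cal B$ at which $|V-V'|_\infty$ is attained. Since $b$ is in the support of $\beta$, there is $z=z(b)\in\X^{k_0}$ with $b\in T_z\Delta$. If $k_0$ is a large constant, then (\ref{diam}) and (\ref{quad}) show that $|\psi_{wz}-\psi_{w'z}|$ lies between $\theta2^{-\ell-1}$ and $2^{1-\ell}$ on $\Delta$. Give the triple $(wz,w'z,1)$ a mass equal to $c''$ times the probability of $(w,w')$ given $\zeta$. This measure is symmetric in the two words. By (\ref{pos}), for a small constant $c''$ its marginals are dominated by the law of $(X^{n+k_0},Y_{n+k_0})$. Put the remaining mass on $\{W=W'\}$. This proves the claim.

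\smallskip\noindent{\it Step 2: many switches at one scale.} Fix a large integer $L$, and let $J=\lceil2\cdot4^L/c_1\rceil$. Choose $n_1>\cdots>n_J$ with $\e n_i\ge2C_1n_{i+1}$ and with $n_J$ very large in terms of $L$. Then let $N$ be large, and let $\ell_i$ correspond to $n_i$ in Step 1. Below, $c$ and $C$ do not depend on these choices.

Fix $t\in[\ell_1,N)$. Generate the HMM under $\PP_s$ from left to right, with one modification. At time $\tau_{t-\ell_i}$, draw the triple $(W_i,W_i',j_i')$ attached to $n_i$ and $\zeta_{t-\ell_i}$. Use $W_i$ as the next block of observations and $j'_i$ as the state at its end. This does not change the law of the HMM.

Say that block $i$ {\it fails} if $r(\phi_{X^k})<2^{-t+\e n_i}$ at its end. After a failure we use no further blocks. Since $\ell_i\ge(\chi+2\e)n_i$, (\ref{letters}) shows that the probability of any failure is at most $1/L$. If block $i$ does not fail, then by (\ref{size}) and $\ell_{i+1}\le\e n_i/2$, the time $\tau_{t-\ell_{i+1}}$ comes at least $cn_i$ steps after its end. In particular the construction is well defined.

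Let $E_t$ be the event that there is no failure and there are at least $4^L$ switches. The number of switches is at most $J$, and its mean, averaged over $t$, is at least $(c_1-1/L-o(1))J$. Since $4^L\le c_1J/2$, for large $L$ and $N$ we get
\begin{equation}\label{often}
\frac1N\sum_{t=\ell_1}^{N-1}\PP(E_t)\ge c_1/4 .
\end{equation}

Now toss independent fair coins $e_i\in\{0,1\}$, and form $X^*$ from $X$ by replacing $W_i$ with $W_i'$ whenever $e_i=1$. Every successive piece of $X^*$ has a length determined by what was generated before, and has the HMM law started from the current state. So $X^*$ has the same law as $X$, and its backward vector $\beta^*$ has the same law as $\beta$.

Suppose there is no failure. Let $A_i$ be the part of $X$ before block $i$, and put $G_i=\phi_{A_iW_i'}-\phi_{A_iW_i}$. At a switch, $|G_i|\asymp2^{-t}$ on $\Delta$, and $\Lip G_i\le C2^{-t}$ by (\ref{quad}). Otherwise $G_i=0$. Let $b_i$ and $b_i^*$ be the backward vectors of the parts of $X$ and $X^*$ after block $i$. The gaps between the blocks ensure that $|b_i-b_i^*|\le1/J$. Undoing the replacements from left to right, we find
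\begin{equation}\label{linear}
\phi(\beta^*)=\phi(\beta)+\sum_ie_iG_i(b_i^*)=\phi(\beta)+\sum_ie_iG_i(b_i)+O(2^{-t}).
\end{equation}
Here $\phi(\beta)$ and the numbers $G_i(b_i)$ do not depend on the coins.

\smallskip\noindent{\it Step 3: the gain in entropy.} We bound $H(\phi(\beta^*);t|t-L)$ from below by conditioning. The event $E_t$ is decided by the end of the last block.

On $E_t$, condition on everything except the coins of the first $4^L$ switches. By (\ref{linear}) and the Littlewood--Offord inequality \citep{Erdos}, every interval of length $2^{-t}$ has conditional probability at most $C2^{-L}$. The conditional variance is at most $C4^{L-t}$. So the conditional law has entropy at least $L-C$ at level $t$, and at most $C$ at level $t-L$.

Suppose next that there is no failure but $E_t$ does not occur. By the same telescoping, the ratios belonging to $X$ and $X^*$ at the end of the last block differ by at most $CJ2^{-t}$. By (\ref{size}), the one belonging to $X^*$ still has size greater than $2^{L-t}$. Condition on the coins and on everything up to the next time its size falls below $2^{L-t}$. As in (\ref{super}), the conditional law contributes at least $a(L)-C$.

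Failures have probability at most $1/L$, and $a(L)\le L$ for large $L$. Concavity now gives
$$H(\phi(\beta);t|t-L)\ge a(L)+\PP(E_t)\big(L-a(L)\big)-C .$$
Average over $t$, use (\ref{average}) and (\ref{often}), and let $N\to\infty$. The result is $Ld_*\ge a(L)+\frac{c_1}4(L-a(L))-C$. Dividing by $L$ and letting $L\to\infty$, we get $0\ge\frac{c_1}4(1-d_*)$, a contradiction.
\end{proof}

\begin{corollary}\label{frostman}
Let $0<d<\min\{1,h/\chi\}$. For all $\phi\in\Phi$, $s\in S$ and $A\ge1$, the law of $\phi(\beta)$ under $\PP_s$ dominates a measure $\mu$ of mass at least $1-CA^{-c}$ such that $\mu(I)\le A|I|^d$ for all intervals $I$.
\end{corollary}
\begin{proof}
Fix a large $m$, and put $Z_i=\lfloor2^{im}\phi_{X^{\tau_{im}}}(b_0)\rfloor$. Then $Z_i=2^{im}\phi(\beta)+O(1)$. Given the HMM up to time $\tau_{im}$, the variable $Z_{i+1}$ has entropy at least $a(m)-C_3$, with $C_3$ independent of $m$. By concavity, the same is true given any value of $Z_0^i$. Given that value, $Z_{i+1}$ has at most $C2^m$ possible values. The non-negative variables $\iota_{i+1}=-\log\PP_s(Z_{i+1}|Z_0^i)$ thus have conditional mean at least $a(m)-C_3$ and bounded conditional second moment. By the exponential Chebyshev inequality,
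$$\PP_s\big(\iota_1+\cdots+\iota_k<k(a(m)-C_3-1)\big)\le2^{-c(m)k}.$$
Remove these events for all $k\ge k_1$, and let $\mu$ be the law of $\phi(\beta)$ restricted to what remains.

An interval $I$ of length at most $2^{-km}$ is compatible with at most $C^k$ sequences $Z_1^k$, where $C$ does not depend on $m$. For $k\ge k_1$ and $m$ large, Proposition \ref{entropy} therefore gives
$$\mu(I)\le C^k2^{-k(a(m)-C_3-1)}\le2^{-kmd}.$$
Hence $\mu(I)\le2^{(k_1+1)m}|I|^d$ for all intervals. Take the largest $k_1\ge0$ with $2^{(k_1+1)m}\le A$, or $\mu=0$ if there is none.
\end{proof}

\subsection{Double-sided estimates}
\noindent Fix a real Schwartz function $\kappa$ whose Fourier transform $\hat\kappa$ equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. For any function $k$, write $k_\delta(z)=k(z/\delta)/\delta$. The next lemma says that, down to exponentially small scales, the logarithm of the size behaves as if it had a bounded density.

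\begin{lemma}\label{scale}
There is $c_2>0$ with the following property. Let $\Lambda\ge1$, and let $\Theta:\Phi\times\R\to[0,\Lambda]$ be $\Lambda$-Lipschitz and vanish when its second argument is outside some interval of length $\Lambda$. Then for all $\phi\in\Phi$,
$$\EE_s\Theta\big(\phi^\circ_{U_n},\log r(\phi_{U_n})\big)\le C\sup_{\psi\in\Phi}\int\Theta(\psi,y)\,dy+C\Lambda^22^{-c_2n}.$$
\end{lemma}
\begin{proof}
Replacing $\Theta$ by $\Theta(\psi,y)+\Theta(-\psi,y)$, we may assume that it is even in $\psi$. Convolution with $\kappa_{1/B}$ in $y$ changes it by at most $C\Lambda/B$. After this change the expectation is
$$\frac1{2\pi}\int\hat\kappa(\xi/B)\,\EE_s\big[e^{i\xi\log r(\phi_{U_n})}\hat\Theta(\phi^\circ_{U_n},\xi)\big]d\xi ,$$
where $\hat\Theta$ is the Fourier transform in $y$. The range $|\xi|\le\xi_0$ gives the first term of the bound. The function $\hat\Theta(\cdot,\xi)$ and its Lipschitz constant are at most $C\Lambda^2$. So by (R4) the remaining range contributes at most $C\Lambda^2B^3\rho_1^n$. Take $B=\rho_1^{-n/4}$.
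\end{proof}

We now condition on $Y_0=s$ and $X_0=x$. Let ${\cal F}_n$ be generated by the first $2n$ excursions on each side of the origin, and put $\alpha_n=2^{-2n\chi_s}$. Let $\nu_n$ be the conditional law of $F_g/\alpha_n$ given ${\cal F}_n$.

\begin{proposition}\label{local}
There is $\eta_0>0$ such that the following holds for fixed $\eta\in(0,\eta_0]$ and $\delta\asymp2^{-\eta n}$.
\begin{itemize}
\item[\rm(a)] If $2h>\chi$, then $\EE\|\nu_n*(\kappa_\delta-\kappa_{2\delta})\|_1\le C2^{-cn}$.
\item[\rm(b)] If $0<d'<\min\{\frac12,h/\chi\}$, then $\EE\,\nu_n\{z:\nu_n([z-\delta,z+\delta])>\delta^{2d'}\}\le C2^{-cn}$.
\end{itemize}
\end{proposition}
\begin{proof}
We may assume that $n$ is large. For a measure $\nu$ of mass at most one, let
$$\Gamma(\nu)=\int\big(|\nu*k_\delta(z)|-\theta\big)_+dz .$$
In case (a), take $k=\kappa-\kappa_2$ and $\theta=0$. In case (b), take $\theta=\delta^{2d'-1}/2$ and a Schwartz function $k\ge1_{[-2,2]}$ with $\hat k$ supported in $[-2,2]$.

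It suffices to prove $\EE\Gamma(\nu_n)\le C2^{-cn}$. This is clear in case (a). In case (b), let $Z$ be the set in question. If $[z-\delta,z+\delta]$ meets $Z$, then $\nu_n*k_\delta(z)\ge2\theta$, and hence
$$2\nu_n(Z)=\delta^{-1}\int\nu_n(Z\cap[z-\delta,z+\delta])\,dz\le2\Gamma(\nu_n).$$
The functional $\Gamma$ is bounded, translation invariant, and Lipschitz in total variation. It changes by at most $Cu/\delta$ if all mass is moved by at most $u$. Put $A=\delta^{-\e}$, where $\e\in(0,1)$ will be small.

\smallskip\noindent{\it Step 1: decoupling.} Let $\tilde b=\tilde T_{\tilde U_{2n}}(b_0)$ and $b=T_{U_n}(b_0)$. Note that $b$ uses only $n$ excursions. Since $F^x$ is smooth on $\Delta_0\times\Delta_0$,
\begin{equation}\label{mixed}
F_g=\tilde\phi(\tilde\beta)+\phi(\beta)-F^x(\tilde b,b)+O\big(|\tilde\beta-\tilde b|\,|\beta-b|\big),\qquad\tilde\phi:=F^x(\cdot,b),\quad\phi:=F^x(\tilde b,\cdot).
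\end{equation}
Both $\phi$ and $\tilde\phi$ have size $\asymp1$, because $g$ is not constant. Define
$$\psi=\phi^\circ_{U_{2n}},\qquad2^y=r(\phi_{U_{2n}})/\alpha_n,$$
and define $\tilde\psi,\tilde y$ likewise on the reversed side. The ratio $\phi$ is independent of $U_{2n}$, and $\tilde\phi$ is independent of $\tilde U_{2n}$. By (R1), outside an ${\cal F}_n$-event of probability $C2^{-cn}$ we have $|y|,|\tilde y|\le\log A$, and the error in (\ref{mixed}) is at most $CA\alpha_n\rho^n$.

Let $\nu(\tilde\psi,\tilde y,\psi,y)$ denote, for fixed arguments, the law of $2^{\tilde y}\tilde\psi(\tilde\beta)+2^y\psi(\beta)$ under $\PP_s$. After the excursions in ${\cal F}_n$, both sides start afresh from $s$. So outside the exceptional event,
$$\Gamma(\nu_n)\le\Gamma\big(\nu(\tilde\psi,\tilde y,\psi,y)\big)+CA\rho^n/\delta .$$

\noindent{\it Step 2: averaging the relative size.} Condition on the $2n$ excursions to the left and on the first $n$ to the right. This fixes $\tilde\psi$, $\tilde y$ and $\phi_{U_n}$. Let $\Theta(\psi,y)$ be $\Gamma(\nu(\tilde\psi,\tilde y,\psi,y))$ times a 1-Lipschitz cutoff that equals 1 for $|y|\le\log A$ and 0 for $|y|\ge\log2A$. Apply Lemma \ref{scale} to the next $n$ excursions on the right, with $\Lambda=CA/\delta\le C\delta^{-2}$ and a shift in $y$. Choose $\eta_0$ so small that $\delta^{-4}2^{-c_2n}$ and $\delta^{-2}\rho^n$ decay exponentially. Then
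\begin{equation}\label{reduced}
\EE\Gamma(\nu_n)\le C\sup_{\psi,\,\tilde\psi,\,|\tilde y|\le\log A}\ \int_{|y|\le\log2A}\Gamma\big(\nu(\tilde\psi,\tilde y,\psi,y)\big)\,dy+C2^{-cn}.
\end{equation}

\noindent{\it Step 3: the projection estimate.} Choose $d<\min\{1,h/\chi\}$, with $d>\frac12$ in case (a) and $d'<d<\frac12$ in case (b). Fix $\psi,\tilde\psi,\tilde y$. Replace the laws of $\psi(\beta)$ and $\tilde\psi(\tilde\beta)$ by the measures $\mu,\tilde\mu$ of Corollary \ref{frostman}. This changes the integral in (\ref{reduced}) by at most $CA^{-c}\log2A$, which is exponentially small. The resulting measure $\nu'_y$ has Fourier transform $\hat{\tilde\mu}(2^{\tilde y}\xi)\hat\mu(2^y\xi)$.

For every $B>0$,
$$\int_{|\xi|\le B}|\hat\mu(\xi)|^2d\xi\le CB\sup_{|I|=1/B}\mu(I)\le CAB^{1-d},$$
and the same holds for $\tilde\mu$. Changing variables, we get
$$\int_{|\xi|\le B}|\hat{\tilde\mu}(2^{\tilde y}\xi)|^2d\xi\le CA^2B^{1-d},\qquad\sup_{B/2\le|\xi|\le B}\int_{|y|\le\log2A}|\hat\mu(2^y\xi)|^2dy\le CA^3B^{-d}.$$
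The integral of $|\hat\nu'_y(\xi)|^2$ over $|y|\le\log 2A$ and $B/2\le|\xi|\le B$ is thus at most $CA^5B^{1-2d}$. In case (a), two such shells with $B\asymp1/\delta$ cover the support of $\hat k_\delta$. In case (b), we sum over $B=2^{1-j}/\delta$, $j\ge0$, using $1-2d>0$. In both cases Plancherel's theorem gives
$$\int_{|y|\le\log2A}\|\nu'_y*k_\delta\|_2^2\,dy\le CA^5\delta^{2d-1}.$$

In case (a), $\nu'_y$ is supported in $[-CA,CA]$, so $\Gamma(\nu_y')\le CA^{1/2}\|\nu'_y*k_\delta\|_2+C\delta$. Its integral in $y$ is at most $CA^4\delta^{d-1/2}$. In case (b), $\Gamma(\nu'_y)\le\|\nu'_y*k_\delta\|_2^2/\theta$, and its integral is at most $CA^5\delta^{2(d-d')}$. For small $\e$, both bounds are exponentially small in $n$.
\end{proof}

\noindent Recall that a law $\nu$ has {\it exact dimension} $d$ if $\log\nu([z-r,z+r])/\log r\to d$ as $r\to0$, for $\nu$-almost every $z$. The lower limit is at least $d$ almost everywhere if $\nu$ vanishes on all sets of Hausdorff dimension less than $d$. The upper limit is always at most 1 almost everywhere.

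\begin{theorem}\label{main}
Assume {\bf B}, and let $g:S\to\R$ be non-constant.
\begin{itemize}
\item[\rm(i)] If $2h>\chi$, then $F_g$ has a density, which belongs to $L^p$ for some $p>1$.
\item[\rm(ii)] The law of $F_g$ has no atoms and has exact dimension $\min\{1,2h/\chi\}$. The law of $\EE[g(Y_0)|X_{-\infty}^0]$ has exact dimension $\min\{1,h/\chi\}$.
\item[\rm(iii)] If $2h<\chi$, or if $2h=\chi$ and the model is free, then the law of $F_g$ is singular.
\end{itemize}
In particular, (\ref{iff}) holds for every free model satisfying {\bf B}.
\end{theorem}
\begin{proof}
(i) It suffices to treat the law $\nu$ of $F_g$ given $Y_0=s$ and $X_0=x$. For $\lambda=2^{-j}$, choose $n$ so that $\delta:=\lambda/\alpha_n\asymp2^{-\eta_0n}$. The measure $\nu$ is the mean of the conditional laws given ${\cal F}_n$. By Proposition \ref{local}(a), the function $\Psi_j=\nu*(\kappa_\lambda-\kappa_{2\lambda})$ satisfies
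$$\|\Psi_j\|_1\le\EE\|\nu_n*(\kappa_\delta-\kappa_{2\delta})\|_1\le C2^{-cj}.$$
Also $\|\Psi_j\|_\infty\le C2^j$. Hence the series $\nu=\nu*\kappa+\sum_{j\ge1}\Psi_j$ converges in $L^p$ for $1\le p<1+c$.

(ii) Given $Y_0,X_0$ and $\tilde\beta$, the event $F_g=z$ puts $\beta$ in a hyperplane. So there are no atoms, by (R3).

For the lower bound on the dimension, condition again on $Y_0=s$ and $X_0=x$. Fix $d'$ as in Proposition \ref{local}(b) and a small $\eta>0$. Put
$$n_1=1,\qquad n_{j+1}=\Big\lceil\Big(1+\frac\eta{2\chi_s}\Big)n_j\Big\rceil,\qquad\delta_j=2^{-\eta(1-\eta)n_j},\qquad\lambda_j=\delta_j\alpha_{n_j}.$$
Then $\lambda_j/\alpha_{n_{j+1}}$ grows exponentially in $n_j$. Let $\Sigma_j$ be the support of the conditional law of $F_g$ given ${\cal F}_{n_{j+1}}$. Let $E_j\in{\cal F}_{n_{j+1}}$ be the event that $\Sigma_j$ has diameter at most $\lambda_j/3$ and contains a point $z$ with
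\begin{equation}\label{light}
\PP\big(|F_g-z|\le\lambda_j\,\big|\,{\cal F}_{n_j}\big)\le\delta_j^{2d'}.
\end{equation}
By (R1), Proposition \ref{local}(b) and the Borel--Cantelli lemma, almost surely $E_j$ occurs for all large $j$.

Let $I$ be an interval with $\lambda_{J+1}<3|I|\le\lambda_J$. For $j\le J$, put $E_j^I=E_j\cap\{\Sigma_j\cap I\ne\emptyset\}$. If $E_j^I$ meets an atom of ${\cal F}_{n_j}$, then some $z$ within $\lambda_j/3$ of $I$ satisfies (\ref{light}) on that atom. Moreover, $|F_g-z|\le\lambda_j$ on $E_j^I$. Thus $\PP(E_j^I|{\cal F}_{n_j})\le\delta_j^{2d'}$, and for fixed $j_0$ and $|I|\to0$,
$$\PP\Big(F_g\in I,\ \bigcap_{j\ge j_0}E_j\Big)\le\prod_{j=j_0}^J\delta_j^{2d'}=|I|^{2d'+O(\eta)+o(1)}.$$
The last step uses $\sum_{j\le J}\eta n_j=2\chi_sn_{J+1}+O(J)$. Now let $j_0\to\infty$, $\eta\to0$ and $d'\to\min\{\frac12,h/\chi\}$. By the mass distribution principle, the law of $F_g$ vanishes on sets of dimension less than $\min\{1,2h/\chi\}$.

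For the upper bound, let $\nu$ be the unconditional law of $F_g$. For $m,n\ge1$, let $r_{m,n}$ be the sum of the diameters of $\tilde T_{X_{-1}\ldots X_{-m}}\Delta$ and $T_{X^n}\Delta$. By (\ref{bayes}), these two maps and $X_0$ determine $F_g$ up to $Cr_{m,n}$. By (\ref{pos}),
\begin{equation}\label{mass}
\nu\big([F_g-Cr_{m,n},F_g+Cr_{m,n}]\big)\ge c\,\tilde q(X_{-1}\ldots X_{-m})\,q(X^n)\ge c\,p(X_{-m}^n).
\end{equation}
Taking $m=n$ and using (\ref{rates}) gives the upper bound $2h/\chi$. For the filter, the same argument with one side gives $h/\chi$, and the lower bound is Corollary \ref{frostman} for the reversed model.

(iii) If $2h<\chi$, the dimension is less than one and the law is singular. Suppose that $2h_X=\chi$. By (\ref{pos}) and the Shannon--McMillan--Breiman theorem, $\log\sigma_1(M_{U_n})$ has drift $-\chi_s/2$. The Gaussian support in (R2) contains all multiples of $(1,0,\ldots,0,-1)$. So by (\ref{pos}) and (\ref{diam}), for all large $n$,
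$$\PP_s\big(p(U_n)\ge2^{-n\chi_s/2},\ \diam(U_n)\le2^{-n\chi_s-\sqrt n}\big)\ge c .$$
The same holds, independently, on the reversed side. Hence the event
$$\sup_{m,n\ge1}p(X_{-m}^n)/r_{m,n}=\infty$$
has positive probability. The quotient is bounded when $\min\{m,n\}$ is bounded, and one letter changes a diameter by a bounded factor. So this event is shift invariant, and by ergodicity it has probability one. By (\ref{mass}), $\nu$ has infinite upper density at $\nu$-almost every point, and is therefore singular.
\end{proof}

Both phases have positive Lebesgue measure, for every $K$. If the rows of $P$ are nearly uniform, then $\chi$ is large. If $P$ is close to the identity and all $f_i$ are nearly uniform, then $\chi$ is small, while $h_X$ is close to $\log|\X|$.

For $K=2$ the criterion is particularly simple. Put $D=-\log|\det P|-\EE\log\big(f_1(X_1)f_2(X_1)\big)$. Since $\sigma_1\sigma_2$ is the absolute value of the determinant, $\chi=D-2h_X$. Thus, in a free model satisfying {\bf B}, the smoothing probabilities have densities exactly when $4h_X>D$. The filter is singular when $3h_X<D$.

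As an example, let a symmetric binary chain change state with probability $\frac14$, and let it be observed with error probability $\frac14$. Assumption {\bf B} holds by Proposition \ref{generic}. For positive $b$, the coordinates of $Pb$ differ by a factor less than 3, so the position of the larger coordinate of $D_xPb$ reveals $x$. Hence the model is free. We have $D=\log(32/3)=3.41\ldots$ and $0.95<H(X_1|Y_0)\le h_X\le1$. So the filter has a singular law of dimension below $0.71$, and yet the smoothing probabilities have densities. If the switching probability is raised to $\frac38$, then $D>4$ and they are singular too.

\section{Regularity of risks}\label{risks}
\noindent Let $l(a,s)$ be the loss for giving the label $s$ to the state $a$. We allow real values, since adding a constant to $l$ does not affect the classifier. By \citet[Theorem 3.1 and its proof]{Lember}, the risk of the optimal segmentation of $X^n$ converges almost surely to
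$$R(l)=\EE\min_s\EE[l(Y_0,s)|X_{-\infty}^\infty].$$

We examine $R$ in two ways. First, put a price $\theta$ on one label $s_0$: let $l_\theta(a,s)=l(a,s)+\theta1_{\{s=s_0\}}$ and $R(\theta)=R(l_\theta)$. For two states, this traces out the trade-off between the two kinds of error. Second, consider classifiers $\hat s(X_{-\infty}^\infty)$ that are optimal for some model and loss whose entries are within $\e$ of the true ones. Let ${\cal E}_l(\e)$ be the supremum of their excess risks $\EE\,l(Y_0,\hat s)-R(l)$.

\begin{theorem}\label{riskthm}
Suppose that the model is free and satisfies {\bf B}.
\begin{itemize}
\item[\rm(i)] Let $l(\cdot,s)-l(\cdot,s_0)$ be non-constant for all $s\ne s_0$. Then $R(\theta)$ has a continuous derivative that decreases from 1 to 0. If $2h_X>\chi$, then $R'$ is absolutely continuous and $R''\in L^p$ for some $p>1$. If $2h_X\le\chi$, then $R''=0$ almost everywhere.
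\item[\rm(ii)] If $2h_X\le\chi$, then ${\cal E}_l(\e)=o(\e^2)$ as $\e\to0$, for almost every $l$. If $2h_X>\chi$, then ${\cal E}_l(\e)$ is of exact order $\e^2$ for a set of losses of positive measure.
\end{itemize}
\end{theorem}
\begin{proof}
Write $F_{s,s'}$ for $F_g$ with $g=l(\cdot,s)-l(\cdot,s')$, and let $Z=\min_{s\ne s_0}F_{s,s_0}$. Then
$$R(\theta)=\EE\,l(Y_0,s_0)+\EE\min\{\theta,Z\}.$$
The law of $Z$ is dominated by the sum of the laws of the $F_{s,s_0}$. By Theorem \ref{main}, it has no atoms, has an $L^p$ density if $2h_X>\chi$, and is singular otherwise. Since $R'(\theta)=\PP(Z>\theta)$, part (i) follows.

By (\ref{diam}) and (\ref{size}), $T_w$ is $C\rho^{|w|}$-Lipschitz. Changing the maps one at a time shows that an error $\e$ in the model changes $\beta$ and $\tilde\beta$ by at most $C\e$, uniformly in the observations. So all conditional risks change by at most $C\e$, where $C$ now depends also on $l$. A wrong decision can occur only between labels whose conditional risks are that close. Therefore
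$${\cal E}_l(\e)\le C\e\sum_{s\ne s'}\PP(|F_{s,s'}|\le C\e).$$
Adding a constant to $l(\cdot,s)$ translates $F_{s,s'}$. By Lebesgue's differentiation theorem and Fubini's theorem, for almost every $l$ each probability in the sum is $O(\e)$, and it is $o(\e)$ when the law is singular.

Finally, let $2h_X>\chi$. Using $l_{\theta+\e}$ when the true loss is $l_\theta$ costs
$$\EE\big[(Z-\theta)1_{\{\theta<Z\le\theta+\e\}}\big]=\tfrac12|R''(\theta)|\e^2+o(\e^2)$$
for almost every $\theta$. Since $R''\ne0$ on a set of positive measure, Fubini's theorem completes the proof.
\end{proof}

\noindent The derivative $R'(\theta)$ is the frequency with which the optimal double-sided classifier uses the label $s_0$. When $2h_X\le\chi$, this frequency moves continuously from 1 to 0, but all of the movement takes place on a set of prices of measure zero.

Two questions are not settled here. We have described every one-dimensional projection of the smoothing vector, but not its joint law when $K\ge3$. We also do not know whether (B2), which enters only through Proposition \ref{entropy}, can be dropped, as the corresponding condition can be for self-similar measures on the line \citep{OpenAI}.

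\end{document}
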